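# Sinkhorn Distances and Negative Definite Kernels: Sharp Dimension-Free Bounds for Euclidean Ground Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic regularization connects optimal transportation, which is far from every negative definite kernel in high dimension, to the independence kernel, which is negative definite. We determine how fast this property is lost along the way. Let the ground cost be $|x-y|^p$, $0<p\le2$, on a finite subset of a Euclidean space, and let $D$ be its largest value. We construct a negative definite kernel that approximates the transportation cost penalized by $1/\lambda$ times the mutual information, within a factor $O_p((1+\lambda D)^{p/(p+2)})$. This factor depends neither on the number of bins nor on the ambient dimension. In the worst case over point sets, no kernel and no constant-size sketch improves its order. For the Sinkhorn distance defined by a hard information constraint, we prove a Hölder comparison with optimal exponent $2/(p+2)$. For the dual-Sinkhorn divergence on $\ell_1$ ground metrics, we show that the worst-case factor lies between constant multiples of $1+\lambda D$ and $(1+\lambda D)^2$.

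## 1 Introduction

A dissimilarity $N$ between histograms yields positive definite kernels $e^{-tN}$ for all $t>0$ exactly when it is negative definite. Cuturi (2013) introduced Sinkhorn distances by limiting the mutual information of transportation plans. He proved that, when no information is allowed and the ground cost is a Euclidean distance matrix, the resulting *independence kernel* is negative definite. His best classifiers, however, used an intermediate regularization, and indefinite Gram matrices were corrected with a diagonal term. This leaves a basic question: how close to a kernel is a Sinkhorn distance at a given level of regularization?

Without regularization the loss grows with the number $d$ of bins. For a metric ground cost, the Earth Mover's distance embeds in $\ell_1$ with distortion $O(\log d)$ (Charikar, 2002; Fakcharoenphol et al., 2004). Khot and Naor (2006) proved a matching lower bound on the cube. Lower bounds for grids are due to Naor and Schechtman (2007), Gartland and Ostrovskii (2026) and Gartland et al. (2026). Other guarantees depend on the support size (Andoni et al., 2008; Jayaram et al., 2024) or on the ambient dimension (Li and Anantharam, 2019). For the quadratic cost, no bounded factor is possible even in $\mathbb R^3$ (Andoni et al., 2018).

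With regularization, Feydy et al. (2019) showed that debiased entropic costs interpolate between transportation and a kernel norm, and Bachoc et al. (2023) built kernels from Sinkhorn potentials. For the penalized cost itself, the only dimension-free factor we know of is the elementary $O(1+\lambda D)$ attained by the independence kernel.

We show that the worst-case factor for the cost $|x-y|^p$, $0<p\le 2$, has order exactly

$$(1+\lambda D)^{\gamma},\qquad \gamma=\frac p{p+2}.$$

This is a square root for general Euclidean distance matrices, and a cube root for the Euclidean ground metric of Cuturi's experiments. The upper bound comes from one joint sampling of all histograms, which does not depend on $p$ or $\lambda$. It remains a dimension-free bound because the errors made at successive resolutions are paid for by mutual information. The matching examples use a number of bins exponential in a power of $\lambda D$, so better factors may hold on a particular small point set.

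Section 2 collects definitions and elementary facts. Section 3 constructs the kernel and gives the upper bounds, and Section 4 explains how to compute its random features. Section 5 proves the lower bounds. Longer proofs are in the appendix.

## 2 Reminders on Sinkhorn Distances and Kernels

### 2.1 Three Entropic Quantities

Fix $x_1,\dots,x_d\in\mathbb R^n$ and $0<p\le2$. Let $m_{ij}=|x_i-x_j|^p$ and $D=\max m_{ij}>0$. The case $p=2$ covers all Euclidean distance matrices, among them all finite $\ell_1$ metrics.

For histograms $r,c$ in the simplex $\Sigma_d$, let $U(r,c)$ be the set of plans with these marginals, and let $I(P)=\mathbf{KL}(P\|rc^T)$. Define

$$d_M(r,c)=\min_{P}\langle P,M\rangle,\qquad d_{M,\alpha}(r,c)=\min_{I(P)\le\alpha}\langle P,M\rangle,$$

$$S_\lambda(r,c)=\min_{P}\ \langle P,M\rangle+\tfrac1\lambda I(P),\qquad d_M^\lambda(r,c)=\langle P^\lambda,M\rangle .$$

Here $P$ ranges over $U(r,c)$ and $P^\lambda$ attains $S_\lambda$. Cuturi calls $d_{M,\alpha}$ the *Sinkhorn distance* and $d^\lambda_M$ the *dual-Sinkhorn divergence*. We call $S_\lambda$ the *penalized cost*. All three are at least $d_M$, and none is debiased.

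**Lemma 1 (Gluing).** Let $F$ be $S_\lambda$ or $d_{M,\alpha}$. Then
$$F(r,r)\le4F(r,c),\qquad F(r,c)\le2d_M(r,c)+F(r,r)+F(c,c).$$

*Proof.* Compose two plans through a common marginal, as a Markov chain. By data processing, the information of the composition is at most that of either plan (Cuturi, 2013, Lemma 1). Its cost is at most twice the sum of the two costs, since $m_{ik}\le2m_{ij}+2m_{jk}$.

Composing an optimal plan for $F(r,c)$ with its transpose gives the first inequality. Composing optimal plans for $F(r,r)$ and $d_M(r,c)$ gives $F(r,c)\le2F(r,r)+2d_M(r,c)$. Average this with its symmetric version. ∎

**Lemma 2.** Let $\bar r=(r+c)/2$ and $K(x)=-\log\sum_j\bar r_je^{-\lambda|x-x_j|^p}$. Then
$$\sum_i\bar r_iK(x_i)\le\tfrac52\lambda S_\lambda(r,c),\qquad \sum_{ij}r_ic_j\min(1,\lambda m_{ij})\le2\lambda S_\lambda(r,c).$$

*Proof.* The Gibbs variational principle, applied to each row of a plan, gives for all histograms $a,b$
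$$-\sum_ia_i\log\sum_jb_je^{-\lambda m_{ij}}\le\lambda S_\lambda(a,b).$$
By convexity of $-\log$, the first sum in the lemma is at most $\frac\lambda4[S_\lambda(r,r)+2S_\lambda(r,c)+S_\lambda(c,c)]$, and Lemma 1 applies. The second claim follows from the same display, using $\min(1,z)\le2(1-e^{-z})$ and $1-z\le-\log z$. ∎

### 2.2 Negative Definite Kernels

A symmetric function $N$ is *negative definite* if $\sum_{kl} a_ka_lN(r_k,r_l)\le0$ whenever $\sum_k a_k=0$. Equivalently (Berg et al., 1984), there is a map $\Phi$ into a Hilbert space with

$$N(r,c)=\|\Phi(r)-\Phi(c)\|^2+\tfrac12N(r,r)+\tfrac12N(c,c).\tag{1}$$

The cost $|x-y|^p$ is negative definite, and so is the independence kernel $r^TMc$. Lemma 2 gives the elementary comparison $S_\lambda\le r^TMc\le2(1+\lambda D)S_\lambda$.

## 3 The Localization Kernel

We rescale the points to have diameter one, which replaces $\lambda$ by $\lambda D$. The notation $\lesssim$ hides constants that depend only on $p$.

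### 3.1 Sampling All Histograms Together

We use a classical form of correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). Let $\Pi$ be a unit-rate Poisson process of points $(y,u,s)\in\mathbb R^n\times\mathbb R_+\times\mathbb R_+$. A probability density $f$ *selects* the point with smallest $s$ among those with $u\le f(y)$. The selected $y$ has density $f$.

Suppose $f,f'$ have total variation distance $\tau$. The first point under $\max(f,f')$ is uniform on a region of volume $1+\tau$. Both densities select it exactly when it lies under $\min(f,f')$. On the event that they select different points, the value selected by $f$ therefore has sub-density

$$f-\frac{\min(f,f')}{1+\tau}\le|f-f'|+\tau\min(f,f').\tag{2}$$

Set $t_0=0$ and $t_k=2^{k-1}$ for $k\ge1$. Let $g_{k,i}$ be the Gaussian density with mean $(t_k-t_{k-1})x_i$ and covariance $(t_k-t_{k-1})\mathrm{Id}$. Take independent copies $\Pi_1,\Pi_2,\dots$ of $\Pi$, shared by all histograms.

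Starting from $r^{(0)}=r$, let $G^r_k$ be the value selected from $\Pi_k$ by the density $\sum_ir_i^{(k-1)}g_{k,i}$. Then update
$$r^{(k)}_i\propto r_i^{(k-1)}g_{k,i}(G_k^r).$$

By Bayes' rule, the partial sums $Y^r_k=G^r_1+\dots+G^r_k$ have the joint law of $(t_kX+B_{t_k})_k$, where $X\sim r$ and $B$ is an independent Brownian motion. Hence $X_r=\lim_k Y_k^r/t_k$ exists almost surely and has law $r$. Given $\Pi_1,\dots,\Pi_k$, it has law $r^{(k)}$.

**Definition 1 (Localization Kernel).** $N(r,c)=\mathbb E|X_r-X_c|^p$.

The process $r^{(k)}$ is stochastic localization (Eldan, 2013), in the Gaussian channel form of El Alaoui and Montanari (2022). Coupling all distributions through sequential Poisson sampling at finer and finer scales is the method of Li and Anantharam (2019). Our contribution is the dimension-free analysis of this coupling in terms of mutual information.

### 3.2 Approximation Properties

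**Theorem 1.** Let $m_{ij}=|x_i-x_j|^p$ with $0<p\le2$, and let $\gamma=p/(p+2)$. The kernel $N$ is negative definite and satisfies $N\ge d_M$. There is a constant $C_p$, depending only on $p$, such that for all $r,c\in\Sigma_d$, $\lambda>0$ and $\alpha\ge0$,

$$N(r,c)\le C_p(1+\lambda D)^\gamma S_\lambda(r,c),\tag{3}$$

$$N(r,c)\le C_p\left[d_{M,\alpha}(r,c)+(\alpha D)^\gamma\, d_{M,\alpha}(r,c)^{1-\gamma}\right].\tag{4}$$

Adding a term of the form $g(r)+g(c)$ preserves negative definiteness. Lemma 1 thus turns these bounds into two-sided approximations.

**Corollary 1.** Under the same assumptions, $N_\lambda(r,c)=2N(r,c)+S_\lambda(r,r)+S_\lambda(c,c)$ is negative definite, and
$$S_\lambda\le N_\lambda\lesssim(1+\lambda D)^\gamma S_\lambda .$$
Likewise, $2N(r,c)+d_{M,\alpha}(r,r)+d_{M,\alpha}(c,c)$ is negative definite and lies between $d_{M,\alpha}$ and a constant multiple of the right side of (4).

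Inequality (4) also bears on unregularized transportation, because every plan has information at most $h$, the smaller of the two marginal entropies. For $p=2$ and diameter one, the feature map of $N$ therefore satisfies
$$W_2(r,c)\le\|\Phi(r)-\Phi(c)\|\lesssim W_2(r,c)+h^{1/4}\,W_2(r,c)^{1/2}$$
in every dimension, where $W_2=\sqrt{d_M}$.

To prove the theorem, fix $r,c$ and $\lambda\ge1$, and write $S=S_\lambda(r,c)$. Choose $J$ with $\lambda^{2/p}\le t_J<2\lambda^{2/p}$.

We compare the coupling with an auxiliary experiment. Draw $(\xi,\xi')$ from an optimal plan for $d_M(r,c)$, and put $\delta=|\xi-\xi'|$, so that $\mathbb E\delta^p\le S$. Draw an independent fair sign $Z$. Let $X=\xi$ if $Z=1$ and $X=\xi'$ otherwise, so that $X\sim\bar r$. Observe $Y_k=t_kX+B_{t_k}$, and set
$$\mathcal F_k=\sigma(Y_1,\dots,Y_k),\qquad\mathcal G=\sigma(\xi,\xi',Z),\qquad\zeta_k=\mathbb E[Z\mid\xi,\xi',\mathcal F_k].$$

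We have $\zeta_k=\tanh(L_k/2)$, where $L_k$ is the log-likelihood ratio of $\xi$ against $\xi'$. Given $\mathcal G$, this ratio is Gaussian with mean $\pm t_k\delta^2/2$ and variance $t_k\delta^2$. Consequently, for $1\le q<\infty$,

$$\mathbb E\big[|\zeta_k|^q\mid\mathcal G\big]\le C_q\min(1,\sqrt{t_k}\,\delta)^q.\tag{5}$$

An *estimator* $\hat X_k$ is a function of $Y_1,\dots,Y_k$ with values in the convex hull of the points. Its error is $R_k=|X-\hat X_k|\le1$. Finally, let
$$T_kV=\tfrac12\big(\mathbb E[V\mid\mathcal F_k]+\mathbb E[V\mid\mathcal F_{k+1}]\big).$$
This operator is positive, preserves expectations and contracts every $L_q$ norm with $q\ge1$.

**Lemma 3 (Cost of Separation).** For any estimators,
$$N(r,c)\lesssim S+\mathbb E\big[R_J^p;\ \lambda R_J^p>1\big]+\sum_{k=0}^{J-1}\mathbb E\big[|\zeta_{k+1}|\,T_k(R_k^p)\big].$$

**Lemma 4 (Estimation Error).** If $p=2$, there are estimators with
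$$\sum_{k=0}^Jt_{k+1}\mathbb ER_k^2\lesssim\lambda S.$$
If $p<2$, there are estimators with $\mathbb ER_0^2\lesssim\lambda S$ and
$$\mathbb E\min(t_kR_k^2,\ \lambda R_k^p)\lesssim\lambda S\qquad(1\le k\le J).$$

Both lemmas are proved in the appendix. It remains to sum over scales without losing a logarithm.

*Proof of Theorem 1.* The kernel $N$ is an average of negative definite kernels. It dominates $d_M$ because $(X_r,X_c)$ is a coupling of $r$ and $c$. Since $S_\lambda\ge S_1$ for $\lambda\le1$, it suffices to prove (3) for $\lambda\ge1$. We use the estimators of Lemma 4.

*The case $p=2$.* The second term of Lemma 3 is at most $\mathbb ER_J^2\lesssim S$. Put
$$U_k=T_k(R_k^2)\in[0,1],\qquad u_k=\mathbb E[U_k\mid\mathcal G],\qquad \eta=\sum_{k<J}t_{k+1}u_k.$$
Then $\mathbb E\eta\lesssim\lambda S$ and $u_k\le\min(1,\eta/t_{k+1})$. Apply Hölder's inequality conditionally on $\mathcal G$, with exponents $3$ and $3/2$. Using (5) and $U_k^{3/2}\le U_k$, we get
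$$\sum_{k<J}\mathbb E\big[|\zeta_{k+1}|U_k\mid\mathcal G\big]\lesssim\delta\sum_{k\ge0}\sqrt{t_{k+1}}\,\min(1,\eta/t_{k+1})^{2/3}\lesssim\delta\sqrt\eta .$$
The last sum is geometric on each side of $t_{k+1}=\eta$. By Cauchy–Schwarz, $\mathbb E[\delta\sqrt\eta]\lesssim\sqrt\lambda\,S$, which gives (3).

*The case $p<2$.* Let $A_k=\{t_kR_k^2\le\lambda R_k^p\}$. Lemma 4 gives, for $0\le k\le J$,
$$t_{k+1}\mathbb E[R_k^2;A_k]\lesssim\lambda S,\qquad\mathbb E[R_k^p;A_k^c]\lesssim S.$$
On $A_J$ we have $\lambda R_J^p\le1$, so the second term of Lemma 3 is $\lesssim S$.

The event $A_k^c$ is empty when $t_k\le\lambda$. Since $|\zeta_{k+1}|\le1$, the parts $R_k^p\mathbf 1_{A_k^c}$ contribute $\lesssim(1+\log\lambda)S\lesssim\lambda^\gamma S$ in total.

For the other parts, write $t=t_{k+1}$. Choose $\theta\in[0,p/2]$ such that $q=1/(1-\theta)\ge p$. By (5), $\mathbb E|\zeta_{k+1}|^q\lesssim t^{p/2}S$. Also $R_k^p\le R_k^{2\theta}$. Hölder's inequality now gives
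$$\mathbb E\big[|\zeta_{k+1}|\,T_k(R_k^p\mathbf 1_{A_k})\big]\lesssim(t^{p/2}S)^{1-\theta}\Big(\frac{\lambda S}t\Big)^\theta=\lambda^\gamma S\Big(\frac t{t_*}\Big)^{\frac p2-\theta(1+\frac p2)},$$
where $t_*=\lambda^{2/(p+2)}$. We make two admissible choices of $\theta$:

- For $t>t_*$, take $\theta=p/2$. The last exponent is $-p^2/4$.
- For $t\le t_*$, take $\theta=\max(0,1-1/p)$. The exponent is $p/2$ if $p\le1$ and $1/p-1/2$ otherwise, so it is positive.

Both sums are geometric, and (3) follows.

Finally, $S_\lambda\le d_{M,\alpha}+\alpha/\lambda$. Taking $\lambda=\max(1,\alpha/d_{M,\alpha})$ in (3) gives (4). If $d_{M,\alpha}=0$, let $\lambda\to\infty$ instead. ∎

### 3.3 The Dual-Sinkhorn Divergence

Dropping the information term can make $d_M^\lambda$ much smaller than $S_\lambda$, so it needs a separate argument. The next theorem, proved in the appendix, covers $\ell_1$ metrics. These include the costs $|x-y|^p$ with $p\le1$.

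**Theorem 2.** Let $M$ be an $\ell_1$ metric of diameter $D$, let $\lambda>0$, and put $L=2+8\lambda D$. There are negative definite kernels $N'$ and $N''$ with
$$d_M\le N'\le L\,d_M^\lambda,\qquad d_M^\lambda\le N''\le(L^2+2L+4)\,d_M^\lambda .$$

## 4 Computing the Localization Kernel

Assume $D=1$ and fix $\lambda\ge1$. Only $J=O_p(1+\log\lambda)$ stages are needed. Indeed, the proof of Lemma 3 uses the law of $X_r$ only through its conditional laws $r^{(k)}$ for $k\le J$. It still applies if $X_r$ and $X_c$ are drawn independently from $r^{(J)}$ and $c^{(J)}$. Thus
$$\mathbb E\big[(r^{(J)})^TMc^{(J)}\big]$$
is negative definite, dominates $d_M$ and satisfies (3) for this $\lambda$. It is the independence kernel applied to randomly sharpened histograms.

**Algorithm 1.** One random feature $r^{(J)}$.

1. For each $k\le J$, generate a stream of independent proposals shared by all histograms. For each proposal, draw $i$ uniformly, then $y\sim g_{k,i}$. Store $v=(g_{k,j}(y))_j$ and a number $u$ uniform in $[0,\sum_jv_j]$.
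2. For $k=1,\dots,J$, find the first proposal of stream $k$ with $u\le r^Tv$, and replace $r$ by $(r_jv_j/r^Tv)_j$.

The proposals are the points of $\Pi_k$ under $\sum_ig_{k,i}$, in order of arrival. Each is accepted with probability $1/d$. Once the shared proposals are tabulated, a stage costs $O(d^2)$ expected arithmetic operations. This is the cost of one Sinkhorn iteration, but it is paid per histogram and not per pair.

For a dataset of $T\ge2$ histograms, average $O(\lambda\log T)$ independent copies. The average is negative definite for every outcome. Its terms lie in $[0,1]$, so Chernoff bounds show that, with high probability, every entry is within a factor two of its expectation, up to an additive $1/\lambda$.

## 5 Can Another Kernel Do Better?

### 5.1 Lower Bounds for Kernels

The following bounds assume only that the kernel dominates $d_M$. The kernel may depend on $\lambda$ or $\alpha$.

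**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. In each case below there is a cost matrix with $D=1$ such that every negative definite $\tilde N\ge d_M$ satisfies the stated inequality at some pair of histograms.

1. For $0<p\le2$ and $\lambda>0$, with cost $|x-y|^p$: $\ \tilde N\ge c_0(1+\lambda)^\gamma S_\lambda>0$.
2. For $0<p\le2$, $\alpha>0$ and all sufficiently large even $n$, with cost $|x-y|^p$ on $2^n+1$ points: $\ 0<d_{M,\alpha}\le\alpha n^{-1-p/2}$ and $\tilde N\ge c_0\alpha/n$.
3. For $\lambda>0$, with an $\ell_1$ metric: $\ \tilde N\ge c_0(1+\lambda)d_M^\lambda>0$.

In case 2 we have $\tilde N\ge c_0\alpha^\gamma d_{M,\alpha}^{1-\gamma}$ at arbitrarily small distances, so the exponent in (4) is optimal. We also have $\tilde N/d_{M,\alpha}\ge c_0n^{p/2}$. Hence negative definiteness at $\alpha=0$ extends to no $\alpha>0$, even up to a dimension-free factor.

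*Proof.* We use the quotient construction of Khot and Naor (2006). Let $n$ be large and even, and write $\|w\|$ for Hamming weight.

A uniformly random subspace of $\mathbb F_2^n$ of dimension $n/2$ contains a given nonzero vector with probability at most $2^{-n/2}$, and so does its dual. At most $2^{0.47n}$ vectors have weight at most $n/10$. There is therefore a subspace $C$ of dimension $n/2$ such that all nonzero vectors of $C$ and $C^\perp$ have weight above $n/10$. By the same count, at least $99\%$ of all vectors are at distance above $n/10$ from $C$.

Take the points $\{0,1\}^n/\sqrt n$, and let $r_u$ be uniform on $u+C$. For independent uniform $u,v$, we have $d_M(r_u,r_v)\ge1/10$ with probability at least $0.99$. On the other hand, translation by $w$ is a plan from $r_u$ to $r_{u+w}$ with cost $(\|w\|/n)^{p/2}$ and information at most $n$.

Represent $\tilde N$ as in (1). The function $\phi(u)=\Phi(r_u)$ is $C$-invariant, so its Fourier coefficients vanish outside $C^\perp$. For a random coordinate vector $e$,
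$$\mathbb E\|\phi(u)-\phi(u+e)\|^2=4\sum_w\frac{\|w\|}n\|\hat\phi(w)\|^2\ge\frac15\,\mathbb E\|\phi(u)-\phi(v)\|^2.$$
The diagonal terms of (1) are nonnegative and have the same mean under both distributions of pairs. Hence some $u,e$ satisfy

$$\tilde N(r_u,r_{u+e})\ge1/60.\tag{6}$$

In cases 1 and 3 we may assume that $\lambda$ is large, since two point masses handle bounded $\lambda$.

*Case 1.* We have $S_\lambda(r_u,r_{u+e})\le n^{-p/2}+n/\lambda$. Take $n$ of order $\lambda^{2/(p+2)}$.

*Case 2.* Add the center $o$ of the cube, which is at distance $1/2$ from every vertex. Replace $r_u$ by $(1-\varepsilon)\delta_o+\varepsilon r_u$, with $\varepsilon=\alpha/(2n)$. Its entropy is at most $\varepsilon(n+1+\log(1/\varepsilon))\le\alpha$ for large $n$. Thus neighboring pairs have $0<d_{M,\alpha}\le\varepsilon n^{-p/2}$. Independent pairs have $d_M\ge\varepsilon/10$ with probability at least $0.99$, so (6) holds with $\varepsilon/60$ on the right.

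*Case 3.* Take $p=2$, so that $M$ is the normalized Hamming metric, and let $n$ be the largest even integer at most $\lambda/20$. Restricted to two cosets, the matrix $(e^{-\lambda m_{ij}})$ has constant row and column sums, so $P^\lambda$ is proportional to it. Therefore
$$d_M^\lambda(r_u,r_{u+e})\le\frac1n+2^{n/2}e^{-\lambda(1/10-2/n)}\le\frac2n.\qquad∎$$

### 5.2 Lower Bounds for Sketches

Suppose two parties hold $r$ and $c$ and share randomness. Given $\tau>0$ and $\kappa\ge1$, they must distinguish $S_\lambda\le\tau$ from $S_\lambda>\kappa\tau$ with probability at least $2/3$.

**Theorem 4.** For the cost $|x-y|^p$, $0<p\le2$, one message of $O(1)$ bits from each party suffices with $\kappa=O_p((1+\lambda D)^\gamma)$. In the worst case over point sets and thresholds, any interactive protocol with $b\ge1$ bits requires $\kappa=\Omega((\lambda D/b)^\gamma)$.

*Proof.* Let $\kappa_0$ be the factor in (3). If $S_\lambda(r,c)\le\tau$, then $N\le\kappa_0\tau$ and both self-costs are at most $4\tau$. If $S_\lambda(r,c)>(8\kappa_0+8)\tau$, Lemma 1 shows that a self-cost exceeds $4\tau$ or $N>4\kappa_0\tau$. Each party reports the comparison of its self-cost with $4\tau$. The Hilbert distance $\sqrt N$ can be tested up to a factor two with $O(1)$ hash bits (Datar et al., 2004).

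The lower bound follows the Fourier approach of Andoni et al. (2008). Set $D=1$ and assume that $\lambda/b$ is large. Use the histograms $r_u$ above, with $n$ of order $b(\lambda/b)^{1-\gamma}$.

Obtain $v$ from a uniform $u$ by flipping each bit with probability $20b/n$. By Markov's inequality, with probability at least $0.99$,
$$S_\lambda(r_u,r_v)\le\tau:=(2000\,b/n)^{p/2}+n/\lambda=O\big((b/\lambda)^\gamma\big).$$
If $\kappa\tau<1/10$, the protocol distinguishes these pairs from independent pairs with advantage above $0.3$.

Fix the shared randomness. The accepting inputs form at most $2^b$ disjoint rectangles with $C$-invariant sides. By Fourier expansion and Cauchy–Schwarz, the two probabilities of each rectangle differ by at most $(1-40b/n)^{n/10}\le e^{-4b}$. The advantage is thus at most $2^be^{-4b}<0.04$, a contradiction. ∎

## 6 Conclusion

For the costs $|x-y|^p$ with $0<p\le2$, the regularization parameter replaces the dimension as the quantity that limits kernel approximation of transportation. The worst-case loss for the penalized cost has order $(1+\lambda D)^{p/(p+2)}$, and a single coupling attains it for all $p$ and $\lambda$.

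On $\ell_1$ metrics, keeping the information term is provably better for this purpose than discarding it: the worst-case loss has order $\sqrt{1+\lambda D}$ for $S_\lambda$, and at least $1+\lambda D$ for $d_M^\lambda$. We have not closed the gap between the linear and quadratic bounds for two-sided approximation of $d_M^\lambda$. We have also not evaluated the kernels experimentally.

## 7 Appendix: Proofs

*Proof of Lemma 3.* Let $\mu_k$, $\nu_k$ and $\bar\mu_k$ be the densities of the first $k$ observations under the priors $r$, $c$ and $\bar r$. With $Z_k=\mathbb E[Z\mid\mathcal F_k]$,
$$\mu_k=(1+Z_k)\bar\mu_k,\qquad\nu_k=(1-Z_k)\bar\mu_k.$$
On the event that the two runs select the same points through stage $k$, their common history has sub-density at most $\min(\mu_k,\nu_k)=(1-|Z_k|)\bar\mu_k$.

Given that history, let $f,f',\bar f$ be the densities of the next observation under the three priors. Then
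$$f-f'=\frac{2(Z_{k+1}-Z_k)}{1-Z_k^2}\,\bar f .$$
Moreover $\min(f,f')\le\bar f$, since $\bar f$ is a convex combination of $f$ and $f'$.

Let $E_k$ be the event that the runs first separate at stage $k+1$. By (2), the history of the run of $r$ through that stage has, on $E_k$, sub-density at most
$$\Big(2|Z_{k+1}-Z_k|+\mathbb E\big[|Z_{k+1}-Z_k|\mid\mathcal F_k\big]\Big)\bar\mu_{k+1}\le w_k\,\bar\mu_{k+1},$$
where $w_k=2|Z_{k+1}|+4\,\mathbb E[|Z_{k+1}|\mid\mathcal F_k]$. Here we used $|Z_k|\le\mathbb E[|Z_{k+1}|\mid\mathcal F_k]$.

This sub-density is also at most $\mu_{k+1}$. Where $|Z_{k+1}|\le1/2$ we have $\bar\mu_{k+1}\le2\mu_{k+1}$, and elsewhere $w_k\ge1$. So the sub-density is everywhere at most $2w_k\mu_{k+1}$. For the run of $c$, the corresponding bound is $2w_k\nu_{k+1}$.

On $E_k$ both runs give the same value to $\hat X_k$, and
$$|X_r-X_c|^p\le2|X_r-\hat X_k|^p+2|X_c-\hat X_k|^p.$$
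Given $\Pi_1,\dots,\Pi_{k+1}$, each of $X_r,X_c$ has its own posterior law. Integrating against the two sub-densities gives
$$\mathbb E\big[|X_r-X_c|^p;E_k\big]\le8\,\mathbb E[w_kR_k^p]\le64\,\mathbb E\big[|Z_{k+1}|\,T_k(R_k^p)\big].$$
Now $Z_{k+1}=\mathbb E[\zeta_{k+1}\mid\mathcal F_{k+1}]$, and $T_k(R_k^p)$ is $\mathcal F_{k+1}$-measurable. By Jensen's inequality we may replace $Z_{k+1}$ by $\zeta_{k+1}$.

It remains to treat the event that the runs agree through stage $J$. Let $R,R'$ be the distances from $X_r,X_c$ to the common $\hat X_J$. Since $|X_r-X_c|^p\le4\max(R^p,R'^p)$,
$$|X_r-X_c|^p\le4\tilde m(X_r,X_c)+4R^p\mathbf 1_{\lambda R^p>1}+4R'^p\mathbf 1_{\lambda R'^p>1},$$
where $\tilde m(x,y)=\min(|x-y|^p,1/\lambda)$. The last two terms contribute at most $8\,\mathbb E[R_J^p;\lambda R_J^p>1]$.

The function $\sqrt{\tilde m}$ is a metric. Join $X_r$ to $X_c$ through a fresh sample of $c$ and then a fresh sample of $r$. Each of the three steps joins independent samples of $r$ and $c$. By Lemma 2,
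$$\mathbb E\tilde m(X_r,X_c)\le9\sum_{ij}r_ic_j\,\tilde m(x_i,x_j)\le18S.\qquad∎$$

*Proof of Lemma 4.* Take $\hat X_0=\mathbb EX$, and let $X'$ be an independent copy of $X$. Since the diameter is one and $\lambda\ge1$, Lemma 2 gives
$$\mathbb ER_0^2\le\mathbb E|X-X'|^2\le\mathbb E\min(1,\lambda|X-X'|^p)\le2\,\mathbb EK(X)\le5\lambda S.$$

*The case $p=2$.* Take $\hat X_k=\mathbb E[X\mid\mathcal F_k]$. Let $\mathrm{mmse}(t)$ be the minimum mean square error given $tX+B_t$. It is nonincreasing, and $\mathbb ER_k^2=\mathrm{mmse}(t_k)$. The identity of Guo et al. (2005) states that
$$\int_0^t\mathrm{mmse}(s)\,ds=2\,I(X;tX+B_t).$$
Since $t_{k+1}\le4(t_k-t_{k-1})$ for $k\ge1$, we obtain $\sum_{k=1}^Jt_{k+1}\mathbb ER_k^2\le8\,I(X;Y_J)$.

Let $\Gamma_x$ be the law of $Y_J$ given $X=x$. For every histogram $q$, Jensen's inequality gives
$$\mathbf{KL}\Big(\Gamma_x\,\Big\|\sum_j\bar r_j\Gamma_{x_j}\Big)\le\frac{t_J}2\sum_jq_j|x-x_j|^2+\mathbf{KL}(q\|\bar r).$$
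As $t_J/2\le\lambda$, the minimum over $q$ is at most $K(x)$. Hence $I(X;Y_J)\le\mathbb EK(X)\le\frac52\lambda S$.

*The case $p<2$.* We use the exponential weights estimator of Leung and Barron (2006), and recall its analysis. Write $t=t_k$ and $y=Y_k/t$, and set
$$\hat X_k=\sum_j\omega_jx_j,\qquad\omega_j\propto\bar r_je^{-t|y-x_j|^2/4}.$$
The divergence of $\hat X_k$ in $y$ is $\frac t2\sum_j\omega_j|x_j-\hat X_k|^2$. Conditionally on $X=x$, Gaussian integration by parts gives
$$\mathbb ER_k^2=\mathbb E\Big[|\hat X_k-y|^2+\frac2t\operatorname{div}\hat X_k\Big]-\frac nt=\mathbb E\sum_j\omega_j|x_j-y|^2-\frac nt .$$
The histogram $\omega$ minimizes $\sum_jq_j|x_j-y|^2+\frac4t\mathbf{KL}(q\|\bar r)$ over $q$. Compare it with a fixed $q$, take expectations, and then minimize over $q$. This yields
$$\mathbb E\big[tR_k^2/4\mid X=x\big]\le H:=-\log\sum_j\bar r_je^{-v_j},\qquad v_j=t|x-x_j|^2/4.$$

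Let $\psi(v)=\min\big(v,\lambda(4v/t)^{p/2}\big)$. This function is concave and nondecreasing. Since $t\le2\lambda^{2/p}$, it equals $v$ on $[0,1]$. By Jensen's inequality,
$$\mathbb E\big[\min(tR_k^2/4,\lambda R_k^p)\mid X=x\big]\le\psi(H).$$
By Lemma 2, it suffices to show that $\psi(H)\le8K(x)$.

We have $\min(1,v_j)\le\psi(v_j)\le\lambda|x-x_j|^p$. Therefore
$$\min(1,H)\le2(1-e^{-H})\le2\sum_j\bar r_j\min(1,\lambda|x-x_j|^p)\le4K(x).$$
This settles the case $H\le1$, and shows that $K(x)\ge1/4$ when $H>1$. In the latter case, Markov's inequality shows that the bins with $v_j\le H/2$ have mass at most $e^{-H/2}$. Thus
$$e^{-K(x)}\le\sum_j\bar r_je^{-\psi(v_j)}\le e^{-H/2}+e^{-\psi(H/2)}\le2e^{-\psi(H)/2}.$$
It follows that $\psi(H)\le2K(x)+2\log2\le8K(x)$. ∎

*Proof of Theorem 2.* Write $m_{ij}=\sum_Aa_A|\mathbf 1_A(i)-\mathbf 1_A(j)|$, a nonnegative combination of cuts. Retain each cut independently with probability $1-e^{-2\lambda a_A}$. The retained cuts partition the bins, and $i,j$ share a cell with probability $e^{-2\lambda m_{ij}}$.

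Each histogram selects a cell according to its cell masses, using the correlated sampling of Section 3.1 with counting measure. Let $r'$ be $r$ conditioned on its selected cell, and define $N'(r,c)=\mathbb E[r'^TMc']$. This is an average of independence kernels, so it is negative definite. It dominates $d_M$ because $\mathbb E[r'c'^T]\in U(r,c)$.

The expected total variation between the cell masses of $r$ and $c$ is at most $2\lambda d_M$. The selections differ with probability at most twice this, so different selections contribute at most $4\lambda D\,d_M$.

A cell $A$ is selected by both with probability at most $\min(r(A),c(A))$. Writing $A_i$ for the cell of $i$, equal selections thus contribute at most $\sum_ir_i\,\mathbb EV_i$, where
$$V_i=\frac{\sum_{j\in A_i}c_jm_{ij}}{c(A_i)}\le D\qquad(0/0=0).$$

The optimal plan has the scaling form $p^\lambda_{ij}=r_ic_je^{f_i+g_j-\lambda m_{ij}}$. Here $g_j=-\log\sum_lr_le^{f_l-\lambda m_{lj}}$ is defined on all bins and is $\lambda$-Lipschitz. Fix $i$ with $r_i>0$, and put $q_j=p^\lambda_{ij}/r_i$ and $e_i=\sum_jq_jm_{ij}$. The Lipschitz property gives
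$$q_j\le e^{f_i+g_i}c_j\le q_je^{2\lambda m_{ij}}.$$
When $q(A_i)\ge1/2$, it follows that $V_i\le2\sum_{j\in A_i}q_je^{2\lambda m_{ij}}m_{ij}$, and this bound has expectation $2e_i$. The opposite event has probability at most $2\,\mathbb E[1-q(A_i)]\le4\lambda e_i$. Hence $\mathbb EV_i\le(2+4\lambda D)e_i$. Since $\sum_ir_ie_i=d^\lambda_M(r,c)$, we obtain $N'\le L\,d_M^\lambda$.

For $N''$ we use the stability argument of Eckstein and Nutz (2022). Let $\tilde c$ be a histogram and $W=d_M(c,\tilde c)$. Compose $P^\lambda(r,c)$ with an optimal plan from $c$ to $\tilde c$, and call the result $Q$. Because $M$ is a metric, $Q$ has cost at most $d_M^\lambda(r,c)+W$ and penalized objective at most $S_\lambda(r,c)+W$. The same argument in reverse gives $S_\lambda(r,c)\le S_\lambda(r,\tilde c)+W$.

Let $P=P^\lambda(r,\tilde c)$. By the scaling form, the objective of $Q$ exceeds the optimum by exactly $\mathbf{KL}(Q\|P)/\lambda$. Hence
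$$\sum_{ij}(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2\le\mathbf{KL}(Q\|P)\le2\lambda W.$$
Using $P_{ij}\le2Q_{ij}+2(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$, we conclude that
$$d_M^\lambda(r,\tilde c)\le2d_M^\lambda(r,c)+L\,d_M(c,\tilde c).$$

Put $\sigma(r)=d_M^\lambda(r,r)$. The last inequality implies both
$$d_M^\lambda(r,c)\le\sigma(r)+\sigma(c)+L\,d_M(r,c)\qquad\text{and}\qquad\sigma(r)\le(2+L)\,d_M^\lambda(r,c).$$
The kernel $N''(r,c)=LN'(r,c)+\sigma(r)+\sigma(c)$ has the required properties. ∎
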